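\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ub}{\mathbb{U}_{\mathrm b}}
\newcommand{\ub}{u_{\mathrm b}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\fin}{\hfill$\square$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Sizing the safe boosting input for linear systems with symmetric constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how much authority can be left to a learned policy whose output is clipped to a fixed box and added to that of a base controller. We consider stabilisable and observable linear plants of order $n$ with $n_c$ symmetric two-sided constraints, and we allow every causal base controller. For single-input plants whose disturbances and initial states can be handled within a fixed fraction of the constraints, the largest safe box equals the inverse of an optimal $\mathcal H_2$ norm up to a factor $O(\sqrt{\log n_c})$, independently of $n$. A static piecewise-linear law achieves this, whereas linear time-invariant controllers can lose a factor of order $\sqrt n$. For single-input plants it follows that one safe scheme can reproduce all stabilising regulators that meet the constraints scaled by a factor of order $1/\sqrt{n\log n_c}$. For $2\le n_c\le 2^n$, no base controller improves either rate in the worst case.
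\end{abstract}

\section{INTRODUCTION}
Learned policies are most useful in control when the guarantees on the closed loop do not depend on the outcome of training. For stability, this is obtained through internal model control (IMC): a pre-stabilised plant is driven by a free stable operator acting on the reconstructed disturbance~\cite{furieri22,furieri24}.

Constraints need a further mechanism. Predictive safety filters correct the learned input by solving an optimisation problem at each step~\cite{wabersich,saccani26}. Ravasio \emph{et al.}~\cite{ravasio} propose a much lighter solution for recurrent neural network (RNN) models. The learned, or \emph{boosting}, input is clipped to a fixed box, and a linear gain is designed to tolerate every signal in that box. Their Theorem~3 shows that the scheme is safe and stabilising, and that it reproduces the stable closed-loop maps that stay in an invariant ellipsoid and deviate from the linear law by no more than the box. The size of the box thus decides what can be learned. However, it is not known how large the box could be under a better base controller, or which safe regulators could then be reproduced.

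The base controller sees the boosting input as a persistent disturbance, so the first question is one of peak-to-peak control. The best linear controller follows from $\ell_1$ theory~\cite{dahleh}. Nonlinear feedback can do strictly better~\cite{stoorvogel}, and its optimal performance is described by recursions on invariant sets~\cite{bertsekas,blanchini,shamma}, which give no explicit estimate. The classical comparison of the peak gain with a quadratic gain loses a factor proportional to the order of the system~\cite{boyd}.

In this work we answer both questions, up to universal constants in the worst case, for the linear single-input plants of the class in~\cite{ravasio} with symmetric constraints. The main step is an estimate of the optimal nonlinear peak gain that does not depend on the order. To our knowledge, no such estimate was available.

The tools come from discrepancy theory. Banaszczyk and Szarek~\cite{banaszczyk} use Gaussian measure to control a recursion on the long chords of a convex body; here this would leave a factor that grows with the time horizon. We use instead the idea behind the proof of the Koml\'os conjecture by Guo, Fang and Lu~\cite{guo}, simplified in~\cite{karingula}: a density built from squared cosines has small directional variation, and rearrangement preserves this property. We adapt it to a game against the boosting input and prove the required statement in full.

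\subsubsection*{Contributions}
For linear plants with symmetric constraints we obtain the following results.
(i) We give a necessary and a sufficient condition for a box to be safe, both computed from linear matrix inequalities (LMIs). With one input, one output, and small disturbances and initial states, they differ by a factor below $11$ for plants of every order.
(ii) For single-input plants, we show that a fixed box can reproduce all regulators that meet the constraints scaled by a factor of order $1/\sqrt{n\log n_c}$.
(iii) We prove matching lower bounds for all causal base controllers when $n_c\le2^n$. We also show that linear time-invariant (LTI) base controllers achieve neither (i) nor (ii), and that (ii) fails for two inputs and for general RNN plants.

\subsubsection*{Preliminaries}
We write $|\cdot|_p$ for the vector $p$-norm, $|\cdot|$ for the Euclidean norm, $e_i$ for the $i$-th coordinate vector and $G_l$ for the $l$-th row of $G$. Sequences are written $\mathbf y=(y(0),y(1),\dots)$, with $\ell_p$ norm $\|\mathbf y\|_p$ and generating series $\hat y(\zeta)=\sum_k y(k)\zeta^k$. An exponent $p\in[1,\infty]$ is fixed, and $\mathcal L_p$ is the set of causal operators mapping $\ell_p$ into $\ell_p$. A set $\mathbb S$ is symmetric if $\mathbb S=-\mathbb S$. Sums of sets are Minkowski sums, and $\log$ is the natural logarithm.

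\section{PROBLEM STATEMENT}
\subsection{The plant model}
Setting to zero the weights of the sigmoidal terms in~\cite[(1)]{ravasio}, and moving the equilibrium to the origin, gives
\begin{equation}\label{eq:plant}
x(k{+}1)=Ax(k)+Bu(k)+w(k),\quad y(k)=Cx(k),
\end{equation}
with $x\in\R^n$ and $u\in\R^m$.

\begin{ass}\label{ass:plant}
The pair $(A,B)$ is stabilisable and $(A,C)$ is observable. The constraint sets are bounded symmetric polytopes, $\mathbb U=\{u:|G_{\mathrm u}u|_\infty\le1\}$ and $\mathbb Y=\{y:|G_{\mathrm y}y|_\infty\le1\}$.
\end{ass}
\begin{ass}\label{ass:dist}
The initial state lies in a set $\X_0\ni0$, and $w(k)$ lies in a nonempty compact convex symmetric set $\W$, for instance an ellipsoid.
\end{ass}

Both assumptions are in force for all linear plants below. We stack $G_{\mathrm u}u$ and $G_{\mathrm y}y$ in the vector
\[
z=z(x,u)=C_zx+D_zu\in\R^{n_c},
\]
so that the constraints read $|z(k)|_\infty\le1$. A trajectory of~\eqref{eq:plant} is \emph{nominal} if $x(0)=0$ and $\mathbf w=0$.

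\subsection{The control problem}
For $\theta\ge0$, let $\mathcal R_\theta$ be the set of causal regulators $u(k)=R(x(0{:}k),k)$ that ensure
\[
(\mathbf x,\mathbf u)\in\ell_p,\qquad |z(k)|_\infty\le\theta\quad\forall k\ge0,
\]
for all $x(0)\in\X_0$ and all $\mathbf w\in\ell_p$ with values in $\W$. The set $\mathcal R_1$ is the feasible set of the optimal control problem in~\cite{ravasio}, and smaller values of $\theta$ correspond to tightened constraints. Any stabilising gain shows that $\mathcal R_\theta\ne\emptyset$ for a given $\theta>0$ when $\X_0$ and $\W$ are small enough.

\subsection{The control scheme}
The input is $u=u_{\mathrm s}+\ub$, where
\begin{equation}\label{eq:scheme}
\begin{aligned}
u_{\mathrm s}(k)&=\kappa_k\big(x(0{:}k),u(0{:}k{-}1)\big),\\
\mathbf u_{\mathrm b}&=\boldsymbol\Pi_{\Ub}\big(\mathcal M(\mathbf w_{\mathrm e})\big).
\end{aligned}
\end{equation}
Here $\mathbf w_{\mathrm e}=(x(0),w(0),w(1),\dots)$ is reconstructed from~\eqref{eq:plant}, $\mathcal M\in\mathcal L_p$ is the learned operator, and $\boldsymbol\Pi_{\Ub}$ clips each sample to
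\[
\Ub=[-\beta_1,\beta_1]\times\dots\times[-\beta_m,\beta_m].
\]
In~\cite{ravasio}, $u_{\mathrm s}=Kx$. We allow arbitrary functions $\kappa_k$, and we call the pair $(\kappa,\Ub)$ a \emph{scheme}. A scheme
\begin{itemize}
\item is \emph{safe} if $|z(k)|_\infty\le1$ for all $k$, all $x(0)\in\X_0$, and all sequences $\mathbf w$ and $\mathbf u_{\mathrm b}$ with values in $\W$ and $\Ub$;
\item is \emph{stabilising} if $(\mathbf w_{\mathrm e},\mathbf u_{\mathrm b})\mapsto(\mathbf x,\mathbf u)$ has finite $\ell_p$ gain;
\item \emph{reproduces} $\mathcal R_\theta$ if for each $R\in\mathcal R_\theta$ some $\mathcal M\in\mathcal L_p$ gives the same trajectories as $R$, for all admissible $x(0)$ and $\mathbf w$.
\end{itemize}
An operator in $\mathcal L_p$ can output any finite sequence, so safety is exactly the requirement that the constraints hold for every $\mathcal M\in\mathcal L_p$. A safe and stabilising scheme has the guarantees of~\cite[Theorem~3(i)]{ravasio}. We look for the largest $\Ub$, and the largest $\theta$, compatible with them.

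\section{STABILISING CONTROLLER DESIGN}
The relevant quantity is the energy needed to recover from a unit impulse on the $i$-th input:
\begin{equation}\label{eq:gamma}
\gamma_i=\inf\ \max_{1\le j\le n_c}\|\mathbf z_j\|_2,
\end{equation}
where the infimum is over nominal trajectories with $u(0)=e_i$. It is finite and positive by Assumption~\ref{ass:plant}. When $m=1$ we write $\gamma$ and $\beta$. Standard linear-quadratic duality~\cite{willems} turns~\eqref{eq:gamma} into an LMI problem.

\begin{lemma}\label{lem:lmi}
The number $\gamma_i^2$ is the maximum of $e_i^\top(D_z^\top\Lambda D_z+B^\top PB)e_i$ over symmetric $P$ and diagonal $\Lambda\succeq0$ such that $\tr\Lambda=1$ and
\begin{equation}\label{eq:lmi}
\begin{bmatrix}A^\top\\B^\top\end{bmatrix}P\,[A\ \,B]+\begin{bmatrix}C_z^\top\\D_z^\top\end{bmatrix}\Lambda\,[C_z\ \,D_z]\succeq\diag(P,0).
\end{equation}
\end{lemma}

All proofs are given in the Appendix. Define
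\begin{equation}\label{eq:Gamma}
\Gamma=2\pi+4\sqrt{\log(n_c+1)}.
\end{equation}

\begin{theorem}\label{thm:box}
Under Assumptions~\ref{ass:plant} and~\ref{ass:dist}:\\
\textbf{(i)} Every safe scheme satisfies $\beta_i\gamma_i\le1$ for $i=1,\dots,m$.\\
\textbf{(ii)} If $\mathcal R_\theta\ne\emptyset$ and
\begin{equation}\label{eq:suff}
\Gamma\sum_{i=1}^m\beta_i\gamma_i<1-\theta,
\end{equation}
then there is a static, continuous, piecewise-linear law $u_{\mathrm s}=\kappa(x)$ such that $(\kappa,\Ub)$ is safe and stabilising. \fin
\end{theorem}

For one input, the supremum $\beta^\star$ of the safe half-widths therefore satisfies
\begin{equation}\label{eq:sandwich}
\frac{1-\theta}{\Gamma\gamma}\le\beta^\star\le\frac1\gamma .
\end{equation}
Neither the order nor the time constants of the plant enter the ratio of these bounds. With one input and one output, $n_c=2$ and $\Gamma<10.5$. With $m$ inputs, the two conditions differ by a factor of at most $m\Gamma/(1-\theta)$. The set $\X_0$ is not reduced: it can be any set from which some regulator meets the tightened constraints.

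Part (i) holds because the boosting input may be white noise. Part (ii) says that nonlinear feedback makes the worst bounded signal hardly more harmful than white noise. It rests on the following game, in which the controller chooses the centre of an interval and the opponent chooses a point in it.

\begin{lemma}\label{lem:game}
Let $G$ be a matrix with $T$ linearly independent columns. Suppose that its rows have norm at most $1$ and its columns have norm at most $\sqrt{n_c}$. Then there are functions $c_k:\R^{k-1}\to\R$ such that every $s\in\R^T$ with
\[
|s_k-c_k(s_1,\dots,s_{k-1})|\le1,\qquad k=1,\dots,T,
\]
satisfies $|Gs|_\infty\le\Gamma$. \fin
\end{lemma}

The base controller is then obtained as follows.\smallskip\\
\textit{Step 1:} Compute $\gamma_1,\dots,\gamma_m$ from Lemma~\ref{lem:lmi} and choose a box satisfying~\eqref{eq:suff}.\\
\textit{Step 2:} For each input, form the maximal set that can be kept invariant against that component of $\ub$, within its share of the constraints. Lemma~\ref{lem:game} shows that this set is not empty.\\
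\textit{Step 3:} Add these sets to an invariant set for $w$, approximate the sum by a contractive polytope, and interpolate the inputs at its vertices as in~\cite{gutman,blanchini}.

\begin{remark}
Only Step~1 is an LMI problem. We prove no bound on the number of pieces of $\kappa$. Moreover, the closed loop is input-to-state stable but need not be incrementally so, unlike that of~\cite{ravasio}. The incremental property is not needed for $\ell_p$-stability or constraint satisfaction. \fin
\end{remark}

\section{PERFORMANCE-BOOSTING DESIGN}
\subsection{The largest admissible impulse}
In this section $m=1$. Let $\alpha>0$ be the supremum of $|u(0)|$ over nominal trajectories in $\ell_p$ with $|z(k)|_\infty\le1$ for all $k$. A regulator may apply an impulse of about this size once, while a scheme must tolerate impulses of size $\beta$ at every step. By~\eqref{eq:sandwich}, the mismatch is measured by $\alpha\gamma$.

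\begin{lemma}\label{lem:impulse}
If $m=1$, then $\alpha\gamma\le\sqrt{e(n+1)}$. \fin
\end{lemma}

The proof adapts the dilation argument used for Sch\"affer's inequality in~\cite{nikolski}.

\subsection{Main results}
\begin{theorem}\label{thm:complete}
Let $m=1$. Under Assumptions~\ref{ass:plant} and~\ref{ass:dist}:\\
\textbf{(i)} If $\mathcal R_\theta\neq\emptyset$, $0<\theta\le1/2$ and $6\Gamma\alpha\gamma\,\theta<1$, then a safe and stabilising scheme with a static, continuous, piecewise-linear base controller reproduces $\mathcal R_\theta$. These inequalities hold whenever
\begin{equation}\label{eq:theta}
0<\theta\le\frac{1}{10\,\Gamma\sqrt{n+1}}.
\end{equation}
\textbf{(ii)} If $\mathcal R_{\theta_0}\ne\emptyset$ and a safe scheme reproduces $\mathcal R_\theta$ for some $\theta>\theta_0$, then
\begin{equation}\label{eq:converse}
\theta-\theta_0\le\frac\beta\alpha\le\frac1{\alpha\gamma}.
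\end{equation}
\end{theorem}

The class of closed-loop maps in~\cite[Theorem~3(ii)]{ravasio} is defined through the gain, the ellipsoid and the box of the design. By contrast, $\mathcal R_\theta$ depends only on the control problem. Hence, for \emph{every} loss, the infimum over $\mathcal M\in\mathcal L_p$ is at most the optimal cost under the tightened constraints, while every $\mathcal M\in\mathcal L_p$ respects the original ones.

\section{CASE STUDIES}
Three families of plants show how far these results can be improved.

\subsection{A limit for all base controllers}
\begin{proposition}\label{prop:lower}
There is a universal constant $C_0$ with the following property. For all integers $n\geq1$ and $2\le n_c\le2^n$, there is a stable single-input plant satisfying Assumption~\ref{ass:plant}, with at most $n$ states and at most $n_c$ constraints, for which $\alpha=1$ and every safe scheme has
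\[
\beta\le\frac{C_0}{\sqrt{n\log n_c}} .
\]
\end{proposition}

For this plant, Lemma~\ref{lem:impulse} gives $\beta\gamma\le C_0\sqrt{2e/\log n_c}$, so the growth of $\Gamma$ in Theorem~\ref{thm:box} is necessary. By~\eqref{eq:converse}, with $\X_0$ and $\W$ small enough that $\mathcal R_{\theta/2}\neq\emptyset$, the rate in~\eqref{eq:theta} is optimal as well.

\subsection{Linear base controllers}
\begin{proposition}\label{prop:lti}
There is a universal constant $C_1$ with the following property. For every $n$ there is a plant of order $n$ with one input and one output, satisfying Assumption~\ref{ass:plant}, for which $\gamma\le2^n$ and every safe scheme with an LTI base controller has
\[
\beta\le C_12^{-n}/\sqrt n,\qquad \beta/\alpha\le C_1^2/n .
\]
\end{proposition}

For small $\X_0$ and $\W$, Theorem~\ref{thm:box} makes $\beta=2^{-n}/11$ safe on this plant. This exceeds by a factor of order $\sqrt n$ the box of every linear gain, including those designed in~\cite{ravasio}. By~\eqref{eq:converse}, LTI base controllers also miss the rate~\eqref{eq:theta}.

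\subsection{Two inputs and RNN plants}
Both restrictions on the dynamics in Theorem~\ref{thm:complete} are needed. The definitions of Section~II apply without change to nonlinear plants.

\begin{proposition}\label{prop:fail}
Let $0<\theta\le1$, $y=x$ and $\X_0=\{0\}$, and let the constraints be $|u|_\infty\le1$ and $|y|_\infty\le1$. No safe scheme reproduces $\mathcal R_\theta$ for either of the following plants.\\
\textbf{(i)} The scalar plant $x^+=M(u_1-u_2)+w$, with $|w|\le\theta/2$ and $M>1/\theta$.\\
\textbf{(ii)} The RNN with two states and three neurons
\begin{align*}
x_1^+&=w_1,\\
x_2^+&=M\big(\tanh(x_1+u)-\tanh x_1-\tanh u\big)+w_2,
\end{align*}
with $|w|\le\theta/2$ and $M>1/\tanh^3(\theta/2)$. \fin
\end{proposition}

\section*{CONCLUSIONS}
For single-input linear plants with symmetric constraints, and disturbances that leave a fixed margin, the largest safe boosting box is given by an LMI problem up to a factor that does not depend on the order. A nonlinear base controller can enlarge the box of every linear design by a factor of order $\sqrt n$. It also reproduces all regulators that meet the constraints scaled by a factor of order $1/\sqrt{n\log n_c}$, which for $n_c\le2^n$ is the worst-case limit of a fixed box. Efficient computation of the base controller, the best dependence on the number of inputs in Theorem~\ref{thm:box}, and asymmetric constraints remain open.

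\section*{Appendix: Proof of the main results}
By observability and the boundedness of $\mathbb U$ and $\mathbb Y$, along any trajectory with $\mathbf w=0$ the state $x(k)$ is a fixed linear function of $z(k),\dots,z(k{+}n{-}1)$. Bounds on $\mathbf z$ therefore carry over to $\mathbf x$.\smallskip

\noindent\textbf{Proof of Lemma~\ref{lem:lmi}.}
Let $F(\Lambda)$ be the infimum of $\sum_kz(k)^\top\Lambda z(k)$ over nominal $\ell_2$ trajectories with $u(0)=e_i$. This cost is convex in the trajectory and linear in $\Lambda$, which ranges over a compact simplex. The minimax theorem gives
\begin{equation}\label{eq:minimax}
\gamma_i^2=\max_\Lambda F(\Lambda).
\end{equation}
The infimum of the same cost over disturbance-free $\ell_2$ trajectories from a state $x$ is a quadratic form $x^\top P_\Lambda x$. Hence $F(\Lambda)=e_i^\top(D_z^\top\Lambda D_z+B^\top P_\Lambda B)e_i$. The matrix $P_\Lambda$ satisfies~\eqref{eq:lmi}, which is Bellman's inequality. Summing~\eqref{eq:lmi} along an $\ell_2$ trajectory shows that every solution has $P\preceq P_\Lambda$. \fin\smallskip

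\noindent\textbf{Proof of Lemma~\ref{lem:game}.}
Discard the zero rows of $G$. The set $\mathcal K=\{s:|Gs|_\infty\le\Gamma\}$ is compact and convex.

\emph{Step 1: a slowly varying density on $\mathcal K$.} Let $a=4\sqrt{\log(n_c+1)}$, so that $\Gamma=a+2\pi$, and put
\[
\phi(t)=\begin{cases}1,&|t|\le a,\\ \cos^2\big((|t|-a)/4\big),&a<|t|<\Gamma,\\0,&|t|\ge\Gamma.\end{cases}
\]
This function is even and log-concave, and has a Lipschitz derivative. The product $\phi\cdot(-\log\phi)''$ equals $0$ for $|t|<a$ and $1/8$ for $a<|t|<\Gamma$. Let $f$ be the probability density on $\R^T$ proportional to
\[
e^{-|s|^2/16}\prod_l\phi(G_ls).
\]
It vanishes outside $\mathcal K$ and has a Lipschitz gradient. Let $\xi\sim\mathcal N(0,8I_T)$, $Z_l=G_l\xi$, and
\[
H_l(t)=\mathbb E\Big[\prod_{l'\ne l}\phi(Z_{l'})\,\Big|\,Z_l=t\Big].
\]
Almost everywhere on $\{f>0\}$ we have $(\partial_kf)^2/f=\partial_k^2f+f\,\partial_k^2(-\log f)$. Since $\int\partial_k^2f=0$,
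\begin{equation}\label{eq:fisher}
\int_{f>0}\frac{(\partial_kf)^2}{f}=\frac18+\frac18\sum_lG_{lk}^2\,r_l,
\end{equation}
where
\[
r_l=\frac{\mathbb E[\mathbf 1_{\{a<|Z_l|<\Gamma\}}H_l(Z_l)]}{\mathbb E[\phi(Z_l)H_l(Z_l)]}.
\]
We bound $r_l$ as in \v{S}id\'ak's inequality~\cite{sidak}. Marginals of log-concave functions are log-concave~\cite{prekopa}. Thus $H_l$ is log-concave and even, and so nonincreasing in $|t|$. Since $|G_l|\le1$,
\[
\mathbb P(|Z_l|>a)\le e^{-a^2/16}=1/(n_c+1).
\]
The numerator of $r_l$ is therefore at most $H_l(a)/(n_c+1)$. Its denominator is positive and at least $H_l(a)n_c/(n_c+1)$. Hence $r_l\le1/n_c$, and the bound on the columns shows that~\eqref{eq:fisher} is at most $1/4$. By the Cauchy--Schwarz inequality, $\int|\partial_kf|\le1/2$. Consequently, for all $h\in\R$ and all $k$,
\begin{equation}\label{eq:shift}
\int|f(s+he_k)-f(s)|\,ds\le|h|/2 .
\end{equation}

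\emph{Step 2: symmetrisation.} Let $S_k$ be Steiner symmetrisation in the direction $e_k$. On a compact convex set, it translates each chord parallel to $e_k$ so that its midpoint has $s_k=0$. The result is compact and convex, and keeps any symmetry under a sign change of another coordinate.

On a nonnegative function, $S_k$ takes the symmetric decreasing rearrangement along each line parallel to $e_k$. We use the following standard facts~\cite[Ch.~3]{lieb}. The map $S_k$ preserves the integral on each such line and does not increase the supremum there. It is nonexpansive in $L^1$ and in the supremum norm, and it commutes with translations along the other axes. If a function vanishes outside a compact convex set, its symmetral vanishes outside the symmetral of that set.

Set $\mathcal K_T=\mathcal K$ and $f_T=f$, and for $k=T,\dots,1$ define
\[
\mathcal K_{k-1}=S_k\mathcal K_k,\qquad f_{k-1}=S_kf_k .
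\]
Each $f_k$ is a probability density vanishing outside $\mathcal K_k$. It is obtained from $f$ by symmetrising only in directions other than $e_k$. It is therefore Lipschitz in $s_k$ and satisfies~\eqref{eq:shift} in that direction, so $\int|\partial_kf_k|\le1/2$ by Fatou's lemma. On each line parallel to $e_k$,
\[
\sup f_{k-1}\le\sup f_k\le\frac12\int|\partial_kf_k|\,ds_k .
\]
Integrating over the other coordinates shows that the marginal density of $s_k$ under $f_{k-1}$ is at most $1/4$. The later operations $S_{k-1},\dots,S_1$ do not change this marginal. Thus, under $f_0$, we have $\mathbb P(|s_k|>t)\ge1-t/2$ for $0\le t\le2$, and so
\[
\mathbb E|s_k|\ge1,\qquad k=1,\dots,T.
\]
The set $\mathcal K_0$ is compact, convex and invariant under all sign changes. As in~\cite{bobkov}, it then contains $(\mathbb E|s_1|,\dots,\mathbb E|s_T|)$ and the symmetric box with this vertex. In particular, $(1,\dots,1)\in\mathcal K_0$.

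\emph{Step 3: the strategy.} Suppose that $(s_1,\dots,s_{k-1},1,\dots,1)\in\mathcal K_{k-1}$, which holds for $k=1$. By the definition of $S_k$, the interval
\[
\{t:(s_1,\dots,s_{k-1},t,1,\dots,1)\in\mathcal K_k\}
\]
has length at least $2$. Let $c_k(s_1,\dots,s_{k-1})$ be its midpoint, and set $c_k=0$ on all other histories. Every $s_k$ with $|s_k-c_k|\le1$ gives $(s_1,\dots,s_k,1,\dots,1)\in\mathcal K_k$. By induction, $s\in\mathcal K_T=\mathcal K$. \fin\smallskip

\noindent\textbf{Proof of Theorem~\ref{thm:box}.}
\emph{(i)} Assume $\beta_i>0$. Take $x(0)=0$, $\mathbf w=0$ and $\ub(k)=\beta_i\varepsilon_ke_i$, with independent uniform signs $\varepsilon_k$. For each $k$, define
\[
(x^k(t),u^k(t))=\beta_i^{-1}\,\mathbb E\big[\varepsilon_k\,(x(k{+}t),u(k{+}t))\big].
\]
Since $x(k)$ and $u_{\mathrm s}(k)$ do not depend on $\varepsilon_k$, this is a nominal trajectory with $u^k(0)=e_i$. Safety and Bessel's inequality give, for every time $\tau$ and every $j$,
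\[
\sum_{k\le\tau}z_j^k(\tau-k)^2\le\beta_i^{-2}\,\mathbb E[z_j(\tau)^2]\le\beta_i^{-2}.
\]
Let $\bar z^N$ correspond to the average of the trajectories with $k=0,\dots,N-1$. By convexity, for every $L$,
\[
\sum_{t<L}\bar z_j^N(t)^2\le\frac1N\sum_{k<N}\sum_{t<L}z_j^k(t)^2\le\frac{N+L}{N\beta_i^2}.
\]
The averaged inputs are uniformly bounded, so a subsequence converges pointwise as $N\to\infty$. The limit defines a nominal trajectory with $u(0)=e_i$ and $\|\mathbf z_j\|_2\le1/\beta_i$ for all $j$. Hence $\gamma_i\le1/\beta_i$.\smallskip

\emph{(ii)} Call a nonempty compact convex symmetric set $\mathbb S$ \emph{$(\eta,\mathbb V,\mathbb D)$-invariant} if for each $x\in\mathbb S$ there is $u$ such that
\[
|z(x,u+v)|_\infty\le\eta,\qquad Ax+B(u+v)+w\in\mathbb S
\]
for all $v\in\mathbb V$ and $w\in\mathbb D$. When such sets are added or scaled, their triples are added or scaled.

\emph{Step 1: a set for the disturbance.} The states visited by the regulators in $\mathcal R_\theta$ form a bounded set, since each can be continued with zero disturbance and $|z|_\infty\le\theta$. Let $\X_\theta\supseteq\X_0$ be its closed convex symmetric hull. By linearity, the symmetry of $\W$ and the compactness of $\mathbb U$, the set $\X_\theta$ is $(\theta,\{0\},\W)$-invariant. Only this property and the inclusion $\X_0\subseteq\X_\theta$ are used below.

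\emph{Step 2: a set for each boosting input.} Choose $\gamma_i'>\gamma_i$ such that
\[
\eta:=\theta+\Gamma\sum_i\beta_i\gamma_i'<1 .
\]
Fix $i$ and let $\mathbb V_i=[-e_i,e_i]$. Take a nominal trajectory $(\mathbf x^g,\mathbf u^g)$ with $u^g(0)=e_i$ and $\|\mathbf z^g_j\|_2\le\gamma_i'$ for all $j$, extended by zero to negative times. For a horizon $T$, set
\[
G_{(t,j),k}=z_j^g(t-k)/\gamma_i',\qquad 0\le t,k<T .
\]
The rows of $G$ have norm at most $1$ and its columns have norm at most $\sqrt{n_c}$. The columns are independent because $G$ is block triangular and $z^g(0)\ne0$. From $x(0)=0$, the input
\[
u(t)=\sum_{k<t}s_ku^g(t-k)+s_te_i
\]
produces $z_j(t)=\gamma_i'(Gs)_{(t,j)}$. Apply Lemma~\ref{lem:game}, with indices starting at $0$, and write $s_t=c_t+v_t$ with $|v_t|\le1$. Then $u(t)-v_te_i$ depends only on $v_0,\dots,v_{t-1}$. We have thus found a causal controller that keeps $|z|_\infty\le\Gamma\gamma_i'$ for $T$ steps from the origin, against all boosting inputs in $\mathbb V_i$.

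Let $\mathbb S^0=\R^n$, and let $\mathbb S^{T+1}$ consist of the states $x$ for which some $u$ satisfies, for all $v\in\mathbb V_i$,
\[
|z(x,u+v)|_\infty\le\Gamma\gamma_i',\qquad Ax+B(u+v)\in\mathbb S^T .
\]
These sets are decreasing, convex and symmetric. They are closed because $u$ is confined to a compact set, and we have just shown that they all contain $0$. Their intersection $\mathbb S_i$ is bounded by observability. For $x\in\mathbb S_i$, the sets of suitable inputs are nonempty, compact and decreasing in $T$, so one input serves for all $T$. Hence $\mathbb S_i$ is $(\Gamma\gamma_i',\mathbb V_i,\{0\})$-invariant, and
\[
\mathbb S=\X_\theta+\sum_i\beta_i\mathbb S_i
\]
is $(\eta,\Ub,\W)$-invariant.

\emph{Step 3: the static law.} Choose a stabilising gain $K_0$, an ellipsoid $\mathcal E$ centred at the origin and $\mu\in(0,1)$ with $(A+BK_0)\mathcal E\subseteq\mu\mathcal E$. Scale $\mathcal E$ so that $|z(x,K_0x)|_\infty\le1-\eta$ on it. The compact set $\mathbb S+\mu\mathcal E$ lies in the interior of $\mathbb S+\mathcal E$. There are therefore a symmetric polytope $\mathcal P$ and $\lambda\in(0,1)$ with
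\[
\mathbb S+\mu\mathcal E\subseteq\lambda\mathcal P,\qquad\mathcal P\subseteq\mathbb S+\mathcal E .
\]
Write a vertex of $\mathcal P$ as $x=x'+x''$, with $x'\in\mathbb S$ and $x''\in\mathcal E$. Let $u'$ be the input given by the invariance of $\mathbb S$ at $x'$, and put $u=u'+K_0x''$. Then
\begin{equation}\label{eq:good}
|z(x,u+v)|_\infty\le1,\quad Ax+B(u+v)+w\in\lambda\mathcal P
\end{equation}
for all $v\in\Ub$ and $w\in\W$. The pairs $(x,u)$ satisfying~\eqref{eq:good} form a convex symmetric set, which thus contains $(0,0)$.

Triangulate the boundary of $\mathcal P$ without new vertices, and extend the vertex inputs linearly on the cone over each simplex. This defines a continuous, piecewise-linear, positively homogeneous law $\kappa$ on $\R^n$. By convexity, $(x,\kappa(x))$ satisfies~\eqref{eq:good} for all $x\in\mathcal P$. As $\X_0\subseteq\X_\theta\subseteq\mathcal P$, the scheme is safe.

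Let $|\cdot|_{\mathcal P}$ be the norm with unit ball $\mathcal P$. Homogeneity and~\eqref{eq:good} give, for all states,
\[
|x(k{+}1)|_{\mathcal P}\le\lambda|x(k)|_{\mathcal P}+|B\ub(k)+w(k)|_{\mathcal P}.
\]
Also, $|\kappa(x)|$ is bounded by a multiple of $|x|$. Young's convolution inequality then gives a finite $\ell_p$ gain. \fin\smallskip

\noindent\textbf{Proof of Lemma~\ref{lem:impulse}.}
Nominal trajectories satisfy $\hat z=(D_z+\zeta C_z(I-\zeta A)^{-1}B)\hat u$. Multiply this transfer vector by $\det(I-\zeta A)$, and divide by the greatest common divisor of its entries, normalised to equal $1$ at $\zeta=0$. This is possible because $D_z\ne0$. We obtain a real polynomial vector $N$ of degree at most $n$ that vanishes nowhere in $\mathbb C$. The nominal trajectories are exactly
\[
\hat z=N\xi,
\]
where $\xi$ is any real formal power series, and $\xi(0)=u(0)$.

Fix a diagonal $\Lambda\succ0$ with trace $1$, and define
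\[
J(\rho)=\exp\frac1{2\pi}\int_0^{2\pi}\log|\Lambda^{1/2}N(\rho e^{\mathrm it})|^2\,dt .
\]
By the Fej\'er--Riesz theorem, $|\Lambda^{1/2}N|=|h|$ on the unit circle for a real polynomial $h$ with no zero in the closed disc. The choice $\xi=h(0)/h$ gives an $\ell_2$ trajectory with $u(0)=1$. Hence, with $F$ as in~\eqref{eq:minimax},
\[
F(\Lambda)\le h(0)^2=J(1).
\]
The function $\log|\Lambda^{1/2}\zeta^nN(1/\zeta)|$ is subharmonic, so its circular means increase with the radius. This gives $J(1)\le\rho^{-2n}J(\rho)$ for $0<\rho<1$.

Now take a nominal trajectory with $|z(k)|_\infty\le1$ for all $k$. By B\'ezout's identity, $\xi$ is a polynomial combination of the entries of $\hat z$, so it is analytic in the unit disc. Subharmonicity of $\log|\xi|$, Jensen's inequality and Parseval's identity yield
\[
u(0)^2J(\rho)\le\sum_k\rho^{2k}z(k)^\top\Lambda z(k)\le\frac1{1-\rho^2}.
\]
With $\rho^2=n/(n+1)$ we obtain $\alpha^2F(\Lambda)\le e(n+1)$. This extends to singular $\Lambda$, because $F((1-\epsilon)\Lambda+\epsilon I/n_c)\ge(1-\epsilon)F(\Lambda)$. The claim follows from~\eqref{eq:minimax}. \fin\smallskip

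\noindent\textbf{Proof of Theorem~\ref{thm:complete}.}
\emph{(i)} Let $\beta=3\theta\alpha$, so that $\Gamma\beta\gamma<1/2$. Since $\theta\le1/2$, the set $\X_\theta/(2\theta)$ contains $\X_0$ and is $(1/2,\{0\},\W)$-invariant. Use it in place of $\X_\theta$, with $1/2$ in place of $\theta$, in the proof of Theorem~\ref{thm:box}(ii). We obtain a safe and stabilising scheme with a positively homogeneous $\kappa$ and $\X_\theta\subseteq2\theta\mathcal P$.

Let a regulator $R\in\mathcal R_\theta$ apply the input $u$ at the state $x$ at some time. Continue from $x$ with zero disturbance in two ways. Under $R$, the trajectory is in $\ell_p$ and has $|z|_\infty\le\theta$. Under $\kappa$ with $\ub=0$, it decays exponentially and has $|z|_\infty\le2\theta$, by homogeneity and $x\in2\theta\mathcal P$. The difference is a nominal $\ell_p$ trajectory with $|z|_\infty\le3\theta$. By the definition of $\alpha$,
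\begin{equation}\label{eq:inbox}
|u-\kappa(x)|\le3\theta\alpha=\beta .
\end{equation}
Let $\mathcal M$ simulate the closed loop of $R$ driven by $\mathbf w_{\mathrm e}$ and output $u^R(k)-\kappa(x^R(k))$. If $\mathbf w_{\mathrm e}$ violates Assumption~\ref{ass:dist}, let it output zero from the first violation onwards. Then $\mathcal M\in\mathcal L_p$. By~\eqref{eq:inbox} the clipping is inactive, and induction on $k$ shows that~\eqref{eq:scheme} gives the trajectories of $R$. Finally, \eqref{eq:theta} is sufficient by Lemma~\ref{lem:impulse}, since $6\sqrt e<10$.\smallskip

\emph{(ii)} Take $R_0\in\mathcal R_{\theta_0}$, let $\epsilon=\theta-\theta_0$, and let $(\mathbf x^g,\mathbf u^g)$ be a trajectory as in the definition of $\alpha$. By superposition, both regulators
\[
\mathbf u=R_0(\mathbf x\mp\epsilon\mathbf x^g)\pm\epsilon\mathbf u^g
\]
belong to $\mathcal R_\theta$. At $x(0)=0$ their first inputs differ by $2\epsilon|u^g(0)|$, and both must lie within $\beta$ of $\kappa_0(0)$. Hence $\epsilon\alpha\le\beta$. Theorem~\ref{thm:box}(i) gives the second inequality. \fin\smallskip

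\noindent\textbf{Proof of Proposition~\ref{prop:lower}.}
By~\cite{balister}, there is a universal $\delta\in(0,1]$ such that, for every $L\ge3$, some polynomial $h(\zeta)=\sum_{l<L}h_l\zeta^l$ with $h_l=\pm1$ satisfies $|h|\ge\delta\sqrt L$ on the unit circle. This also holds trivially for $L=1$.

Let $d=\lceil\log_2n_c\rceil\le n$, and let $L$ be the largest odd integer not exceeding $n/d$, so that $n/3\le Ld\le n$. The plant is the shift register with $Ld$ states, $x_j(k)=u(k-j)$ along nominal trajectories. Its outputs are
\[
y_j=\sum_{l<L}h_l\,x_{j+ld},\qquad j=1,\dots,d,
\]
and its constraints are $|u|\le1$ and $|y|_1\le1$. These are $1+2^{d-1}\le n_c$ two-sided inequalities. The plant is observable, because $A$ is nilpotent and its kernel, spanned by $e_{Ld}$, is seen by $y_d$. A unit impulse is admissible, since at most one state is then nonzero and each state enters one output. Hence $\alpha=1$.

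Consider a safe scheme with $x(0)=0$ and $\mathbf w=0$, and let $T>n$ be a multiple of $d$. Put $q(k)=\sum_lh_lu(k-ld)$, so that $y_j(k)=q(k-j)$. The output constraints at times $d,2d,\dots,T$ give $\sum_{k<T}|q(k)|\le T/d$.

Let $H$ be the $T\times T$ circulant matrix of the filter $h(\zeta^d)$. Its eigenvalues are values of $h$ on the unit circle, so $|\det H|\ge(\delta\sqrt L)^T$. For $U=(u(0),\dots,u(T{-}1))$, the entries of $HU$ are at most $L$ in modulus and equal $q(k)$ for $k\ge n$. Thus every input sequence generated by the scheme lies in
\[
\mathcal Q=\{U\in\R^T:|HU|_1\le T/d+nL\}.
\]
After any generated history, the next input can be any point of an interval of length $2\beta$. By Fubini's theorem and backward induction, the section of $\mathcal Q$ at a generated history of length $k$ has volume at least $(2\beta)^{T-k}$. Taking $k=0$,
\[
(2\beta)^T\le\operatorname{vol}\mathcal Q\le\frac{2^T(T/d+nL)^T}{T!\,(\delta\sqrt L)^T}.
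\]
Using $T!\ge(T/e)^T$ and letting $T\to\infty$ gives
\[
\beta\le\frac{e}{\delta d\sqrt L}\le\frac{e\sqrt3}{\delta\sqrt{nd}} .
\]
Since $d\ge\log n_c$, the claim follows. \fin\smallskip

\noindent\textbf{Proof of Proposition~\ref{prop:lti}.}
Let $b(\zeta)=(1-2\zeta)/(2-\zeta)$, which has modulus $1$ on the unit circle. By~\cite[Lemma~1]{szehr}, there is a constant $C_1$ such that, for every $n$, all Taylor coefficients of $(1-\zeta^2)b^n$ are at most $C_1/\sqrt n$ in modulus.

Take a minimal realisation of $\hat y=\epsilon\zeta^n(1-2\zeta)^{-n}\hat u$, with constraints $|u|\le1$ and $|y|\le1$. The two nominal inputs
\[
\hat u=2^nb^n,\qquad \hat u=C_1^{-1}\sqrt n\,(1-\zeta^2)b^n
\]
give exponentially decaying trajectories. For small $\epsilon>0$, the first shows that $\gamma\le2^n$ and the second that $\alpha\ge2^{-n}\sqrt n/C_1$.

For an LTI base controller, let $\mathbf g$ be the impulse response from $\ub$ to $u$, so that $g(0)=1$. Safety with $\beta>0$ gives $\beta\|\mathbf g\|_1\le1$ and a bounded output response. The latter forces $\hat g=b^nE$, with $E$ bounded and analytic in the disc and $E(0)=2^n$. Following~\cite{szehr}, we take the $L^2$ inner product on the circle:
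\begin{align*}
2^n&=|\langle\zeta^2E,1-\zeta^2\rangle|\\
&=|\langle\zeta^2\hat g,(1-\zeta^2)b^n\rangle|\le C_1\|\mathbf g\|_1/\sqrt n .
\end{align*}
Hence $\beta\le C_12^{-n}/\sqrt n$, and so $\beta/\alpha\le C_1^2/n$. \fin\smallskip

\noindent\textbf{Proof of Proposition~\ref{prop:fail}.}
In both cases, consider the two regulators that set all inputs to $\theta$, or all to $-\theta$, at time $0$ and to zero afterwards. They give $x(k{+}1)=w(k)$, so they belong to $\mathcal R_\theta$. A scheme that reproduces both has $\beta_i\ge\theta$ for all $i$.

\emph{(i)} As $\ub(0)$ varies, $x(1)$ covers an interval of length at least $4M\theta>2$. The scheme is not safe.

\emph{(ii)} Choose $w_1(0)=\theta/2$ and $w(1)=0$. At time $1$ we have $x_1=\theta/2$, and some $\ub(1)$ gives $|u|\ge\theta$. By the addition formula for $\tanh$,
\begin{align*}
|x_2(2)|&=M\,|\tanh x_1\,\tanh u\,\tanh(x_1+u)|\\
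&\ge M\tanh^3(\theta/2)>1,
\end{align*}
so the scheme is not safe. \fin

\end{document}
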